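\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\al}{\alpha}
\newcommand{\lb}{\lambda}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mU}{\mathcal{U}}

\title{Optimal growth for irreducible positive linear processes:\\ convergence of the value functions,\\ and constant versus periodic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

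\maketitle

\begin{abstract}
We study growth maximization for $\dot x=M(t)x$ in any dimension. The control $M(t)$ ranges over a compact convex set of matrices with nonnegative off-diagonal entries, at least one of which is irreducible. An optimal growth rate $\lb_{HJ}$ and eigenvectors of the associated Hamilton-Jacobi equation are known to exist. We prove that the logarithmic value functions, normalized as $u(T,\cdot)-\lb_{HJ}T$ in finite horizon and as $u_\eps-\lb_{HJ}/\eps$ in the discounted case, converge uniformly to eigenvectors. We also consider the three-compartment growth-fragmentation model of Calvez and Gabriel, when the best constant control lies inside the admissible interval. Simulations had suggested that $\lb_{HJ}$ always equals the best Perron eigenvalue. We prove this when large polymers fragment at least twice as fast as intermediate ones, and we disprove it on an explicit range of parameters.
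\end{abstract}

\section{Introduction}

This paper deals with the long-time optimal control of the $n$-dimensional system
\begin{equation}\label{eq:syst}
\left\{\begin{array}{l}
\dot x(t)=M(t)\,x(t)\,,\qquad M(t)\in\mM\,,\vspace{1mm}\\
x(0)=x\in(\RR_+)^n\setminus\{0\}\,,
\end{array}\right.
\end{equation}
where $\mM$ is a set of Metzler matrices, that is, matrices with nonnegative off-diagonal entries. Given a vector $m$ with positive entries, the best reward at time $T$ is
\[V(T,x)=\sup_{M(\cdot)}\la m,x(T)\ra\,,\]
the supremum being over measurable controls. Its logarithm $u(T,\cdot)$ solves a Hamilton-Jacobi equation on the simplex $\mS=\{y\geq0:\la m,y\ra=1\}$. We denote by $u_\eps$ the value of the corresponding infinite horizon problem with discount rate $\eps>0$ (see Section~\ref{ssec:reduction}).

Calvez and Gabriel \cite{CG} treated the case $n=3$, $\mM=\{G+\al F:\al\in[a,A]\}$, $m^TF=0$. Their main theorem and its corollary state that, under five hypotheses, $\eps u_\eps$ and $u(T,\cdot)/T$ converge uniformly to a constant $\lb_{HJ}$. Here we obtain the next term of both expansions. In any dimension, and under the single hypothesis {\bf (H)} below, we prove that
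\begin{equation}\label{eq:expansions}
u_\eps=\frac{\lb_{HJ}}{\eps}+\overline u_{\rm d}+o(1)\quad(\eps\to0)\,,\qquad
u(T,\cdot)=\lb_{HJ}T+\overline u+o(1)\quad(T\to+\infty)\,,
\end{equation}
uniformly on $\mS$, where $\overline u_{\rm d}$ and $\overline u$ are eigenvectors of the Hamilton-Jacobi equation (Theorem~\ref{th:main}). In particular $e^{-\lb_{HJ}T}V(T,x)$ has a positive limit, as in the Perron-Frobenius theorem for a single matrix. This holds even when no constant control achieves the optimal rate.

\subsubsection*{Earlier work and the growth-fragmentation example}

The proof in \cite{CG} uses the ergodic sets of Arisawa \cite{Arisawa} and the geometry of the plane. It does not produce an eigenvector, and the second expansion in \eqref{eq:expansions} appears there as a numerical observation. Calvez, Gabriel and Gaubert \cite{CGG} then proved, in any dimension, that an eigenvector exists and that $u(T,\cdot)/T$ converges, provided every matrix in $\mM$ is irreducible. Eigenvectors are closely related to the norms of Barabanov \cite{Barabanov}. When only the family as a whole is irreducible, extremal norms were constructed by Mason and Wirth \cite{MW}, and monotone Barabanov norms by Guglielmi, Laglia and Protasov \cite{GLP}. These results give \eqref{eq:expansions} with a bounded remainder, but do not rule out oscillations of that remainder. Similarly, the limit semigroup of Wirth \cite{Wirth} collects the cluster points of the normalized evolution operators. We show that under {\bf (H)} it is a true limit in the Hausdorff distance.

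For coercive Hamiltonians, expansions such as \eqref{eq:expansions} belong to weak KAM theory. Large-time convergence was proved by Fathi \cite{Fathi} under strict convexity; see \cite{BS,DS} for extensions. The discounted limit is due to Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ} in the convex case, and discounted problems without controllability are studied in \cite{CGMQ}. The Hamiltonian of \cite{CG} is not coercive and is piecewise affine in the gradient, so the large-time theorems just quoted do not apply. We replace strict convexity by an estimate that comes from the positivity of the system (Lemma~\ref{lem:dilation}). For the discounted limit we prove compactness and then follow the argument of \cite{DFIZ}.

\medskip

The motivating example of \cite{CG} models the amplification of protein polymers by sonication (PMCA). It is given by $m=(1\ 2\ 3)^T$, $\mM=\{G+\al F:\al\in[a,A]\}$ and
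\begin{equation}\label{eq:example}
G=\begin{pmatrix}-\tau_1&0&0\\ \tau_1&-\tau_2&0\\0&\tau_2&0\end{pmatrix},\qquad
F=\begin{pmatrix}0&2\beta_2&\beta_3\\0&-\beta_2&\beta_3\\0&0&-\beta_3\end{pmatrix},
\end{equation}
with positive growth rates $\tau_i$ and fragmentation rates $\beta_i$. We set
\[\tau=\tau_2/\tau_1\,,\qquad\beta=\beta_2/\beta_3\,.\]
If $\tau>2$, the Perron eigenvalue $\lb_P(\al)$ of $G+\al F$ is maximal at some $\al^*>0$. Assume that $a<\al^*<A$, and let $\lb_F$ denote the Floquet eigenvalue of a periodic control. Then
\[\lb_P(\al^*)\leq\sup\lb_F=\lb_{HJ}\]
(the equality is classical, see Remark~\ref{rem:floquet}). The simulations in \cite{CG} indicated that the three numbers coincide, and those in \cite[Section V]{CGG} suggested that this is always so for \eqref{eq:example}. Other $3\times3$ Metzler systems are known for which the inequality is strict \cite{FMC,CGG}. Bochi and Morris \cite{BM} recently proved that in dimension three stability under periodic controls implies uniform exponential stability, but this does not tell when constant controls suffice.

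We show that the answer depends on the parameters.
\begin{itemize}
\item If $\beta\leq1/2$, the three eigenvalues coincide. Moreover the eigenvector is unique up to a constant, and optimal trajectories in infinite horizon converge to the best Perron eigenvector (Theorem~\ref{th:const}). This covers the values $\tau=10$, $\beta=1/2$ simulated in \cite{CG}.
\item If $\beta^2+\beta-1\geq(\tau-2)(\tau+6)/16$, a periodic control does strictly better than every constant one (Proposition~\ref{prop:periodic}). An example is $\beta_2=\beta_3$, $\tau_2=3\tau_1$.
\end{itemize}
We do not classify the parameters between these two ranges.

\subsubsection*{Standing assumption}

\begin{description}
\item[(H)] $\mM$ is a compact convex set of $n\times n$ Metzler matrices, $n\geq2$, which contains an irreducible matrix $M_0$.
\end{description}
This follows from the first of the five hypotheses of \cite{CG}. It allows reducible matrices in $\mM$, for instance $a=0$ in \eqref{eq:example}.

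\bigskip

Section~\ref{sec:PF} compares constant and periodic controls for \eqref{eq:example}. Section~\ref{sec:HJB}, which is independent of it, proves \eqref{eq:expansions}. Section~\ref{sec:const} identifies $\lb_{HJ}$ for \eqref{eq:example} when $\beta\leq1/2$. Section~\ref{sec:disc} discusses the assumptions and the remaining questions.

\section{Perron and Floquet eigenvalues of the example}\label{sec:PF}

Here and in Section~\ref{sec:const} we consider \eqref{eq:example} with $\tau>2$. After rescaling time and the control we may take
\[\tau_1=1\,,\quad\tau_2=\tau\,,\quad\beta_2=\beta\,,\quad\beta_3=1\,.\]
The characteristic polynomial $\chi(\lb,\al)=\det(\lb I-G-\al F)$ is quadratic in $\al$:
\begin{equation}\label{eq:chi}
\chi(\lb,\al)=\beta(\lb-1)\al^2+\big[\lb(\lb+1)+\beta\lb(\lb-1)-\tau\big]\al+\lb(\lb+1)(\lb+\tau)\,.
\end{equation}
The next lemma complements \cite[Proposition 2.1]{CG}, where the existence of $\al^*$ is proved.

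\begin{lemma}\label{lem:perron}
The function $\lb_P$ has a unique maximum point $\al^*$ on $\RR_+$. Its maximum $\lb^*$ belongs to $(1,\tau/2]$, and
\begin{equation}\label{eq:square}
\forall\al\in\RR\quad\chi(\lb^*,\al)=\beta(\lb^*-1)(\al-\al^*)^2\,.
\end{equation}
Furthermore $\al^*>4(\tau+1)/(\tau-2)$.
\end{lemma}

\begin{proof}
If $y\in\mS$ is a Perron eigenvector, then $\lb_P(\al)=\la m,Gy\ra=y_1+\tau y_2\in[0,\tau/2]$. Dividing $\chi(\lb_P(\al),\al)=0$ by $\al^2$ therefore gives $\lb_P(\al)\to1$ as $\al\to+\infty$. We have $\lb_P(0)=0$, and $\lb_P(\al)>1$ for large $\al$, because $\chi(1,\al)=2(1+\tau)-(\tau-2)\al$ is then negative. So the maximum is attained at some $\al^*>0$, and $\lb^*>1$.

For $\al\geq0$ the polynomial $\chi(\cdot,\al)$ has no root larger than $\lb^*$, hence $\chi(\lb^*,\al)\geq0$. Thus $\al^*$ is a double root of $\chi(\lb^*,\cdot)$. This gives \eqref{eq:square} and uniqueness. Comparing \eqref{eq:chi} with \eqref{eq:square} we find
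\[\al^*=\frac{2\lb^*(\lb^*+1)(\lb^*+\tau)}{\tau-\lb^*(\lb^*+1)-\beta\lb^*(\lb^*-1)}\,.\]
The numerator exceeds $4(\tau+1)$, and the denominator lies in $(0,\tau-2)$.
\end{proof}

Let $e^*\in\mS$ be the Perron eigenvector of $G+\al^*F$. The third line of the eigenvalue equation gives
\begin{equation}\label{eq:sigma*}
\sigma^*:=\frac{e_2^*}{e_3^*}=\frac{\lb^*+\al^*}{\tau}\,.
\end{equation}

\begin{proposition}\label{prop:periodic}
Assume that $\tau>2$, $0\leq a<\al^*<A$ and
\begin{equation}\label{eq:cond}
\beta^2+\beta-1\geq\frac{(\tau-2)(\tau+6)}{16}\,.
\end{equation}
If $\omega$ is large enough, and $\delta>0$ is small enough depending on $\omega$, then the control $\al^*+\delta\cos(\omega t)$ is admissible and has Floquet eigenvalue $\lb_F>\lb^*$. In particular $\lb_{HJ}>\max_\al\lb_P(\al)$.
\end{proposition}

The second-order expansion used below comes from \cite[Proposition 2.2]{CG}, and the high-frequency test from \cite[Section III]{CGG}. The new point is the sign of this test for \eqref{eq:example}.

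\begin{proof}
We write $\lb,\al,\sigma$ for $\lb^*,\al^*,\sigma^*$, and set $B=\lb I-G-\al F$. Zero is a simple eigenvalue of $B$, and the other two have positive real part. Let $z_0$ and $\phi$ be the positive right and left null vectors of $B$, normalized by $(z_0)_3=1$ and $\phi_1=1$.

Fix $\omega>0$. The dominant eigenvalue of the monodromy matrix is simple at $\delta=0$. Hence $\lb_F$ and a periodic solution $z=z_0+\delta z_1+O(\delta^2)$ of
\[\dot z+Bz+(\lb_F-\lb)z=\delta\cos(\omega t)Fz\]
depend analytically on small $\delta$. We test against $\phi$ and integrate over a period:
\[(\lb_F-\lb)\int\phi^Tz\,dt=\delta^2\int\cos(\omega t)\,\phi^TFz_1\,dt+O(\delta^3)\,.\]
In particular $\lb_F-\lb=O(\delta^2)$, so $\dot z_1+Bz_1=\cos(\omega t)Fz_0$. Up to a multiple of $z_0$, we get $z_1=\mathrm{Re}\,[e^{i\omega t}(i\omega+B)^{-1}Fz_0]$. Therefore
\[\lb_F=\lb+\frac{\delta^2}{2\,\phi^Tz_0}\,\mathrm{Re}\,\big[\phi^TF(i\omega+B)^{-1}Fz_0\big]+O(\delta^3)\,.\]
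Since $\mathrm{Re}\,(i\omega+B)^{-1}=\omega^{-2}B+O(\omega^{-4})$ as $\omega\to+\infty$, it suffices to prove that $\phi^TFBFz_0>0$.

The first column of $\phi^TB=0$ gives $\phi_2=1+\lb$. The condition $\lb_P'(\al^*)=0$ reads $\phi^TFz_0=0$. These two facts determine $\phi^TF$, and we have
\begin{gather*}
\phi^TF=\beta(\lb-1)\,(0,\,-1,\,\sigma)\,,\qquad Fz_0=(2\beta\sigma+1,\ 1-\beta\sigma,\ -1)^T\,,\\
(0,\,-1,\,\sigma)B=\big(1,\ -(\lb+\tau+\al\beta+\tau\sigma),\ \al+\tau\sigma^2\big)\,.
\end{gather*}
Using $\tau\sigma=\lb+\al$, we obtain $\phi^TFBFz_0=\beta(\lb-1)\sigma D$, where
\begin{equation}\label{eq:D}
D=(\beta^2+\beta-1)\al+(2\beta-1)\lb+2\beta-2\tau-\frac{\tau-1-\beta\lb}{\sigma}\,.
\end{equation}
Condition \eqref{eq:cond} forces $\beta>1/2$. Lemma~\ref{lem:perron} gives $(\tau-1)/\sigma<\tau(\tau-1)/\al<\tau(\tau-2)/4$. With \eqref{eq:cond} and the lower bound on $\al$, we conclude that
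\[D>\frac{(\tau+6)(\tau+1)}4-2\tau-\frac{\tau(\tau-2)}4=\frac{\tau+6}4>0\,.\qedhere\]
\end{proof}

\section{Convergence of the value functions}\label{sec:HJB}

We return to the general system \eqref{eq:syst} and assume {\bf (H)}.

\subsection{The problem on the simplex}\label{ssec:reduction}

Inequalities between vectors or matrices are entrywise. We use the norm $|x|=\sum_im_i|x_i|$, which is additive on $(\RR_+)^n$. The associated operator norm is $\|P\|=\max_{y\in\mS}|Py|$.

Let $\mU$ be the set of measurable controls $M:\RR_+\to\mM$, with the weak-$*$ topology of $L^\infty$. It is compact and metrizable, because $\mM$ is compact and convex. We write the solution of \eqref{eq:syst} as $R(t,M)x$. The matrix $R(t,M)$ is nonnegative and invertible. It is continuous in $(t,M)$, as one sees by applying Ascoli's theorem and passing to the limit in $R(t,M)=I+\int_0^tM(s)R(s,M)\,ds$.

For $(y,M)\in\Omega:=\mS\times\mU$ we define
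\[y_t=\frac{R(t,M)y}{|R(t,M)y|}\,,\qquad J_t(y,M)=\log|R(t,M)y|\,,\qquad\Theta_t(y,M)=\big(y_t,M(t+\cdot)\big)\,.\]
Then $\Theta$ is a continuous semiflow on the compact space $\Omega$, and $J_{t+s}=J_t+J_s\circ\Theta_t$. Also $J_t=\int_0^tL(y_s,M(s))\,ds$, with running reward $L(y,M)=\la m,My\ra$. In particular $|J_t|\leq\|L\|_\infty t$.

Given a final reward $u_0\in C(\mS)$, the two value functions are
\begin{equation}\label{eq:values}
u(t,y)=\max_{M\in\mU}\big\{J_t(y,M)+u_0(y_t)\big\}\,,\qquad
u_\eps(y)=\max_{M\in\mU}\int_0^{\infty}e^{-\eps t}L(y_t,M(t))\,dt\,.
\end{equation}
The last integral equals $\int_0^\infty\eps e^{-\eps t}J_t\,dt$, so both maxima are attained. The choice $u_0=0$ gives $u=\log V$. The associated Hamilton-Jacobi equations are $\partial_tu-H(y,D_yu)=0$ and $\eps u_\eps-H(y,D_yu_\eps)=0$, where
\[H(y,p)=\max_{M\in\mM}\big\{\la My-L(y,M)y,p\ra+L(y,M)\big\}\,,\]
see \cite{BCD,CG}. The proofs use only the formulas \eqref{eq:values}.

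\subsection{Definitions and main theorem}

The function $N(t)=\max_{M\in\mU}\|R(t,M)\|$ is submultiplicative, and $|\log N(t)|\leq\|L\|_\infty t$. We can thus define
\[\lb_{HJ}=\lim_{t\to+\infty}\frac{\log N(t)}t=\inf_{t>0}\frac{\log N(t)}t\,,\qquad
\mR_t=\big\{e^{-\lb_{HJ}t}R(t,M):M\in\mU\big\}\,.\]
The sets $\mR_t$ are compact. Concatenation of controls gives $\mR_s\mR_t=\mR_{s+t}$, where the left side is the set of all products. We denote the Hausdorff distance by $d_H$.

\begin{definition}
An \emph{eigenvector} is a function $w\in C(\mS)$ such that
\begin{equation}\label{eq:eigen}
\forall t\geq0\quad\forall y\in\mS\qquad\lb_{HJ}t+w(y)=\max_{M\in\mU}\big\{J_t(y,M)+w(y_t)\big\}\,.
\end{equation}
A \emph{Mather measure} is a $\Theta$-invariant probability measure $\mu$ on $\Omega$ with $\int J_1\,d\mu=\lb_{HJ}$. For $w\in C(\mS)$ we write $\int w\,d\mu=\int w(y)\,d\mu(y,M)$.
\end{definition}

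Identity \eqref{eq:eigen} is the dynamic programming form of the equation $\lb_{HJ}-H(y,D_yw)=0$.

\begin{theorem}[Convergence to an eigenvector]\label{th:main}
Assume {\bf (H)}.
\begin{enumerate}[(i)]
\item As $t\to+\infty$, the sets $\mR_t$ converge in the Hausdorff distance to a compact set $\mR_\infty$. One has $\mR_t\mR_\infty=\mR_\infty\mR_t=\mR_\infty$ for all $t\geq0$.
\item For every $u_0\in C(\mS)$ there is an eigenvector $\overline u$ such that
\[\lim_{T\to+\infty}\big(u(T,y)-\lb_{HJ}T\big)=\overline u(y)\,,\quad\text{uniformly for $y\in\mS$.}\]
It is given by $\overline u(y)=\log\max_{P\in\mR_\infty}v_0(Py)$, where $v_0(x)=|x|e^{u_0(x/|x|)}$ and $v_0(0)=0$.
\item There is an eigenvector $\overline u_{\rm d}$ such that
\[\lim_{\eps\to0}\Big(u_\eps(y)-\frac{\lb_{HJ}}\eps\Big)=\overline u_{\rm d}(y)\,,\quad\text{uniformly for $y\in\mS$.}\]
It is the smallest eigenvector whose integral against every Mather measure is nonnegative.
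\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:V}
Assume {\bf (H)}. For all $x,m'\in(\RR_+)^n\setminus\{0\}$,
\[\lim_{T\to+\infty}e^{-\lb_{HJ}T}\max_{M\in\mU}\la m',R(T,M)x\ra=\max_{P\in\mR_\infty}\la m',Px\ra>0\,.\]
\end{corollary}

\subsection{Proof of Theorem \ref{th:main}}

Step 1 gives uniform bounds. Step 2 shows that $\mR_t$ varies more and more slowly, and Step 3 deduces (i) and (ii) from the semigroup law. Steps 4 and 5 prove (iii).

\paragraph{Step 1- Two-sided bounds.}
The following bounds are known \cite{MW,GLP}. We include a short proof.

\begin{lemma}\label{lem:bounds}
There is $C\geq1$ such that $C^{-1}\leq e^{-\lb_{HJ}t}V(t,y)\leq C$ for all $t\geq0$ and $y\in\mS$.
\end{lemma}

\begin{proof}
The entries of $e^{M_0}$ are positive, so there is $\gamma>0$ such that $e^{M_0}y\geq\gamma z$ for all $y,z\in\mS$. Hence $|P'e^{M_0}Py|\geq\gamma\|P'\|\,|Py|$ for nonnegative matrices $P,P'$, and
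\[V(s+1+t,y)\geq\gamma N(t)V(s,y)\,.\]
By iteration $N(k(t+1))\geq(\gamma N(t))^k$. Letting $k\to+\infty$ gives $\gamma N(t)\leq e^{\lb_{HJ}(t+1)}$, which is the upper bound. Taking $s=0$ gives $V(t+1,y)\geq\gamma N(t)\geq\gamma e^{\lb_{HJ}t}$. Finally $V(t,y)\geq e^{-\|L\|_\infty}$ for $t\leq1$.
\end{proof}

\begin{remark}\label{rem:floquet}
If $y\in\mS$ and $|R(t,M)y|=N(t)$, then $e^{M_0}R(t,M)y\geq\gamma e^{\lb_{HJ}t}y$. The corresponding control of period $t+1$ has $\lb_F\geq(\lb_{HJ}t+\log\gamma)/(t+1)$. This recovers the equality $\sup\lb_F=\lb_{HJ}$.
\end{remark}

Replacing $\mM$ by $\mM-\lb_{HJ}I$ preserves {\bf (H)} and the trajectories $y_t$, and subtracts $\lb_{HJ}t$ from $J_t$. \emph{For the rest of this section we assume that $\lb_{HJ}=0$.} Thus $\|R(t,M)\|\leq C$ for all $t$ and $M$. We fix $c\geq1$ such that $M+cI\geq0$ for all $M\in\mM$.

\paragraph{Step 2- Dilation of time.}
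We compare two horizons by running the same control at two different speeds. This idea underlies the convergence proofs of weak KAM theory \cite{Fathi,DS}. Here the dilated control produces a different path, and we bound the difference by a Poisson-type estimate in the spirit of Chernoff's $\sqrt n$-lemma \cite{Chernoff}.

\begin{lemma}\label{lem:dilation}
For $M\in\mU$ and $t>0$, let $Q(t)=R\big(t,M(\cdot/t)\big)$. Then $\|Q'(t)\|\leq3C\sqrt{c/t}$ for $t\geq1$. Consequently
\begin{equation}\label{eq:slow}
\forall t\geq1\quad\forall s\geq0\qquad d_H(\mR_t,\mR_{t+s})\leq3C\sqrt c\,\frac s{\sqrt t}\,.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Q(t)$ is the value at $s=1$ of the solution of $Z'(s)=tM(s)Z(s)$, $Z(0)=I$. We write $M=(M+cI)-cI$ and expand in iterated integrals:
\[Q(t)=e^{-ct}\sum_{k\geq0}t^kP_k\,,\qquad P_k=\int_{1>s_1>\dots>s_k>0}(M(s_1)+cI)\cdots(M(s_k)+cI)\,ds\,,\]
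with $P_0=I$. The series is entire in $t$, and the matrices $P_k$ are nonnegative and independent of $t$. Fix $y\in\mS$ and $t\geq1$, and set $\pi_k=e^{-ct}t^k|P_ky|$. Differentiating term by term gives
\begin{equation}\label{eq:Q'}
|Q'(t)y|\leq\frac1t\sum_{k\geq0}|k-ct|\,\pi_k\,.
\end{equation}
The norm is additive on nonnegative vectors. So for $|\theta|\leq1$,
\[\sum_{k\geq0}e^{\theta(k-ct)}\pi_k=e^{ct(e^\theta-1-\theta)}\,|Q(te^\theta)y|\leq Ce^{ct\theta^2}\,,\]
where we used that $Q(te^\theta)\in\mR_{te^\theta}$. We take $\theta=\pm(ct)^{-1/2}$ and average the two inequalities. Since $|z|\leq\cosh z$, we obtain $\sum_k|k-ct|\,\pi_k\leq3C\sqrt{ct}$. With \eqref{eq:Q'} this proves the bound on $Q'$. For each $t>0$, the matrix $Q(t)$ runs through all of $\mR_t$ as $M$ runs through $\mU$. Hence \eqref{eq:slow} follows by integration.
\end{proof}

\paragraph{Step 3- Convergence in finite horizon.}
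The nonempty compact subsets of the ball $\{\|P\|\leq C\}$ form a compact space for $d_H$, and the product of such sets is continuous for $d_H$. Let $\mathcal P=\lim\mR_{t_k}$ and $\mathcal Q=\lim\mR_{s_k}$ be two cluster points, with $t_k,s_k\to+\infty$. By \eqref{eq:slow}, for every $s\geq0$,
\[\mR_s\mathcal P=\mathcal P\mR_s=\lim_k\mR_{t_k+s}=\mathcal P\,,\]
and likewise for $\mathcal Q$. Passing to the limit in $\mathcal P\mR_{s_k}=\mathcal P$ and in $\mR_{t_k}\mathcal Q=\mathcal Q$, we find
\[\mathcal P=\mathcal P\mathcal Q=\mathcal Q\,.\]
This proves (i).

Next, $e^{u(T,y)}=\max_{P\in\mR_T}v_0(Py)$, and $v_0$ is uniformly continuous on bounded subsets of $(\RR_+)^n$. So $e^{u(T,\cdot)}$ converges uniformly on $\mS$ to the continuous function $\overline v(x)=\max_{P\in\mR_\infty}v_0(Px)$. By Lemma~\ref{lem:bounds} we have $e^{u(T,y)}\geq C^{-1}e^{\min u_0}$, so the logarithms converge uniformly too. The identity $\mR_\infty\mR_t=\mR_\infty$ gives $\overline v(y)=\max_M\overline v(R(t,M)y)$. As $\overline v$ is homogeneous of degree one, this is \eqref{eq:eigen} for $\overline u=\log\overline v$. This proves (ii).

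\paragraph{Step 4- Compactness of the discounted values.}
We extend $u_\eps$ to $(\RR_+)^n\setminus\{0\}$ by
\[u_\eps(x)=\max_{M\in\mU}\int_0^\infty\eps e^{-\eps t}\log|R(t,M)x|\,dt\,.\]
This function is nondecreasing in $x$, and $u_\eps(\kappa x)=\log\kappa+u_\eps(x)$ for $\kappa>0$. Splitting the integral at time $t$ gives, for $y\in\mS$,
\begin{equation}\label{eq:dpp}
u_\eps(y)=\max_{M\in\mU}\Big\{\int_0^t\eps e^{-\eps s}J_s(y,M)\,ds+e^{-\eps t}u_\eps\big(R(t,M)y\big)\Big\}\,.
\end{equation}

\begin{lemma}\label{lem:compact}
The family $(u_\eps)_{0<\eps\leq1}$ is bounded and equicontinuous on $\mS$. Its cluster points as $\eps\to0$ are eigenvectors.
\end{lemma}

\begin{proof}
Clearly $u_\eps\leq\log C$ on $\mS$. Given $y\in\mS$ and $T>0$, choose a control with $J_T\geq-\log C$. For $t\leq T$ we have $J_T\leq J_t+\log C$. Hence $J_t\geq-2\log C-\|L\|_\infty(t-T)_+$ for all $t\geq0$. Integrating, and letting $T\to+\infty$ with $\eps$ fixed, we get $u_\eps(y)\geq-2\log C$.

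Fix $\delta\in(0,1]$. By irreducibility, all entries of $e^{\delta(M_0+cI)}-I$ are positive. So there is $\eta>0$ such that, for $y,y'\in\mS$ with $|y-y'|\leq\eta$,
\[\big(e^{\delta(M_0+cI)}-I\big)y\geq y'-y\,,\qquad\text{that is,}\qquad e^{\delta M_0}y\geq e^{-c\delta}y'\,.\]
We use \eqref{eq:dpp} with $t=\delta$ and the constant control $M_0$:
\[u_\eps(y)\geq-\|L\|_\infty\delta+e^{-\eps\delta}\big(u_\eps(y')-c\delta\big)\geq u_\eps(y')-\big(\|L\|_\infty+c+2\log C\big)\delta\,.\]
This proves equicontinuity. Finally, in \eqref{eq:dpp} the integral is $O(\eps t^2)$ uniformly in $M$, and $u_\eps(R(t,M)y)=J_t+u_\eps(y_t)$. Any uniform limit therefore satisfies \eqref{eq:eigen}.
\end{proof}

\paragraph{Step 5- Selection of the limit.}
We now run the argument of \cite{DFIZ} on the space $\Omega$. Let $\mathcal E$ be the set of eigenvectors $w$ such that $\int w\,d\mu\geq0$ for every Mather measure $\mu$.

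If $\mu$ is a Mather measure, the map $t\mapsto\int J_t\,d\mu$ is additive and continuous, and vanishes at $t=1$. It thus vanishes identically. Integrating the inequality $u_\eps(y)\geq\int_0^\infty\eps e^{-\eps t}J_t(y,M)\,dt$ against $\mu$ gives $\int u_\eps\,d\mu\geq0$. So every cluster point of $(u_\eps)$ belongs to $\mathcal E$.

Now fix $y\in\mS$. Let $\zeta_\eps=(y,M_\eps)$ be optimal for $u_\eps(y)$, and let $\mu_\eps$ be the image of the probability measure $\eps e^{-\eps t}dt$ under $t\mapsto\Theta_t\zeta_\eps$. For $\psi\in C(\Omega)$ and $s\geq0$ we have $|\int(\psi\circ\Theta_s-\psi)\,d\mu_\eps|\leq2\eps s\|\psi\|_\infty$. Moreover, by Lemma~\ref{lem:compact},
\[\int J_1\,d\mu_\eps=\int_0^\infty\eps e^{-\eps t}(J_{t+1}-J_t)(\zeta_\eps)\,dt=(e^\eps-1)u_\eps(y)-e^\eps\int_0^1\eps e^{-\eps t}J_t(\zeta_\eps)\,dt=O(\eps)\,.\]
Hence every weak cluster point of $(\mu_\eps)$ as $\eps\to0$ is a Mather measure. In particular Mather measures exist. If $w\in\mathcal E$, then $J_t\leq w(y)-w(y_t)$ by \eqref{eq:eigen}. It follows that
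\[u_\eps(y)\leq w(y)-\int w\,d\mu_\eps\,,\qquad\text{and so}\qquad\limsup_{\eps\to0}u_\eps(y)\leq w(y)\,.\]
Every cluster point of $(u_\eps)$ is therefore the smallest element of $\mathcal E$. By Lemma~\ref{lem:compact} and Ascoli's theorem, the whole family converges uniformly. This proves (iii).\qed

\subsection{Proof of Corollary \ref{cor:V}}

The convergence follows from Theorem~\ref{th:main}(i). By Lemma~\ref{lem:bounds} there is $P\in\mR_\infty$ with $Px\neq0$. Then $e^{M_0}P\in\mR_1\mR_\infty=\mR_\infty$, and all entries of $e^{M_0}Px$ are positive. So the limit is positive.\qed

\section{Optimality of the constant control when $\beta_3\geq2\beta_2$}\label{sec:const}

We come back to \eqref{eq:example}, with the normalization and notation of Section~\ref{sec:PF}. The projected trajectory is now written $y(t)$, and subscripts of $x$ and $y$ denote coordinates.

\begin{theorem}[Equality of the three eigenvalues]\label{th:const}
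Assume that $\tau>2$, $\beta\leq1/2$ and $0\leq a<\al^*<A$.
\begin{enumerate}[(i)]
\item One has $\lb_P(\al^*)=\sup\lb_F=\lb_{HJ}$.
\item From every initial state in $\mS$ there are controls such that $\inf_{t\geq0}(J_t-\lb_{HJ}t)>-\infty$. For any such control, $y(t)\to e^*$ and $\al(t+\cdot)\to\al^*$ weakly-$*$ as $t\to+\infty$.
\item The eigenvector is unique up to an additive constant, and $\overline u_{\rm d}(e^*)=0$.
\end{enumerate}
\end{theorem}

For these parameters, part (ii) gives a precise form to the conjecture of \cite[Section 4]{CG} that optimal controls converge weakly to $\al^*$.

The proof follows two quantities which are conserved by fragmentation, as in Goh's transformation for singular control problems \cite{Goh}. We show that they cannot both grow faster than $\lb^*$ at the same instant, and then combine them into a Lyapunov function.

\paragraph{Step 1- Two invariants of fragmentation.}
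Let $G_+$ be the off-diagonal part of $G$. For $c$ large, $G+\al F+cI\geq G_+$ for all $\al\in[a,A]$. Hence $R(1,M)\geq e^{-c}e^{G_+}$, and the last row of this matrix is positive. So there is $\eta>0$ such that $y_3(t)\geq\eta$ for all $t\geq1$, whatever the control and the initial state.

Let $r=1/(1-\beta)\in(1,2]$. For $x\geq0$ with $x_3>0$ we define
\[\sigma=\frac{x_2}{x_3}\,,\qquad\rho=1+(1-\beta)\sigma\,,\qquad X=\la m,x\ra\,,\qquad Y=x_3\,\rho^r\,,\qquad\xi=\frac YX\,.\]
The pair $(\xi,\sigma)$ determines $y=x/X$, through $y_3=\xi\rho^{-r}$ and $y_2=\sigma y_3$. For $t\geq1$ it stays in a fixed compact set $K\times[0,\overline\sigma]$, where $K\subset(0,+\infty)$ is an interval. The equations give
\[\dot X=X+(\tau-2)x_2-3x_3\,,\qquad\frac{\dot x_3}{x_3}=\tau\sigma-\al\,,\qquad\dot\sigma=\frac{x_1}{x_3}-\tau\sigma(1+\sigma)+\al\rho\,.\]
The control cancels in $\dot Y/Y=\dot x_3/x_3+\dot\sigma/\rho$. Since $x_1/x_3=\rho^r/\xi-2\sigma-3$, we obtain
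\begin{equation}\label{eq:XY}
\frac{\dot X}X=1+\xi\,\ell(\sigma)\,,\qquad\frac{\dot Y}Y=g(\xi,\sigma):=\frac{\rho^{r-1}}\xi-h(\sigma)\,,
\end{equation}
where
\[\ell(\sigma)=\frac{(\tau-2)\sigma-3}{\rho^r}\,,\qquad h(\sigma)=\frac{3+2\sigma+\beta\tau\sigma^2}\rho\,.\]
We have $\ell'(\sigma)=\rho^{-r-1}[\tau+1-\beta(\tau-2)\sigma]$, so $\ell$ is maximal at $\sigma_0=\frac{\tau+1}{\beta(\tau-2)}$. We set
\[\widehat\ell(\sigma)=\ell(\min(\sigma,\sigma_0))\,,\qquad f(\xi,\sigma)=1+\xi\,\widehat\ell(\sigma)\,,\]
so that $\dot X/X\leq f(\xi,\sigma)$. Let $(\xi^*,\sigma^*)$ be the coordinates of $e^*$, in agreement with \eqref{eq:sigma*}.

\paragraph{Step 2- A pointwise inequality.}

\begin{lemma}\label{lem:key}
For each $\xi>0$, the functions $f(\xi,\cdot)$ and $g(\xi,\cdot)$ are concave on $\RR_+$. Moreover $\min(f,g)\leq\lb^*$ on $(0,+\infty)\times\RR_+$, with strict inequality at every point other than $(\xi^*,\sigma^*)$.
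\end{lemma}

\begin{proof}
The derivative of $\widehat\ell$ is $\rho^{-r-1}[\tau+1-\beta(\tau-2)\sigma]_+$. It is nonincreasing, so $f$ is concave in $\sigma$. The function $\rho^{r-1}$ is concave because $0<r-1\leq1$. Since $\tau>2$,
\[h''(\sigma)=\frac{2(1-4\beta+3\beta^2+\beta\tau)}{\rho^3}>\frac{2(1-2\beta+3\beta^2)}{\rho^3}>0\,.\]
So $g$ is concave in $\sigma$.

Write $\lb=\lb^*$, and define
\[E(\sigma)=\lb\rho+3+2\sigma+\beta\tau\sigma^2\,,\qquad\Phi(\sigma)=(\lb-1)\rho^{-r}E(\sigma)\,.\]
Then
\begin{equation}\label{eq:equiv}
f\geq\lb\iff\xi\,\widehat\ell(\sigma)\geq\lb-1\,,\qquad\qquad g\geq\lb\iff\xi\,\Phi(\sigma)\leq\lb-1\,,
\end{equation}
and the cases of equality correspond to each other. We claim that $\Phi\geq\widehat\ell$, and that equality is possible only at $\sigma^*$. Expanding and comparing with \eqref{eq:chi}, we find
\[\rho^r(\Phi-\ell)=\beta\tau(\lb-1)\sigma^2+\big[\lb(\lb+1)-\beta\lb(\lb-1)-\tau\big]\sigma+\lb(\lb+2)=\frac{\chi(\lb,\tau\sigma-\lb)}\tau\,.\]
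By \eqref{eq:square} and \eqref{eq:sigma*}, this equals $\beta\tau(\lb-1)(\sigma-\sigma^*)^2$. The claim follows on $[0,\sigma_0]$. Next, $\Phi'=(\lb-1)\rho^{-r-1}(\rho E'-E)$, and
\[\rho E'-E=\beta\tau(1-2\beta)\sigma^2+\beta\sigma\big[2\tau-2-(1-\beta)\lb\big]-1-\beta\lb\,.\]
The first term is nonnegative, and the bracket is at least $\tau-2+\beta\lb$ because $\lb\leq\tau$. For $\sigma\geq\sigma_0$ we have $\beta\sigma(\tau-2)\geq\tau+1$ and $\beta\sigma\geq1$, so $\rho E'-E\geq\tau>0$. Thus $\Phi(\sigma)>\Phi(\sigma_0)\geq\ell(\sigma_0)=\widehat\ell(\sigma)$ for $\sigma>\sigma_0$. This proves the claim.

Suppose now that $\min(f,g)\geq\lb$ at $(\xi,\sigma)$. By \eqref{eq:equiv} and the claim, $\sigma=\sigma^*$, $f=g=\lb$ and $\xi=(\lb-1)/\Phi(\sigma^*)$. Applying \eqref{eq:XY} to the solution $e^{\lb t}e^*$ gives $g(\xi^*,\sigma^*)=\lb$. Hence $\xi^*=(\lb-1)/\Phi(\sigma^*)=\xi$.
\end{proof}

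\paragraph{Step 3- A Lyapunov function.}
For $\xi\in K$ let
\[\Gamma(\xi)=\max_{0\leq\sigma\leq\overline\sigma}\min\big(f(\xi,\sigma),g(\xi,\sigma)\big)\,.\]
This function is continuous. By Lemma~\ref{lem:key}, $\Gamma\leq\lb^*$, and $\Gamma(\xi)<\lb^*$ for $\xi\neq\xi^*$. By concavity and the minimax theorem,
\[\Gamma(\xi)=\min_{0\leq q\leq1}\ \max_{0\leq\sigma\leq\overline\sigma}\big\{(1-q)f(\xi,\sigma)+q\,g(\xi,\sigma)\big\}\,.\]
Let $q(\xi)$ be the smallest minimizer. It is lower semicontinuous, hence Borel. Let $\Psi$ be an indefinite integral of $q(\xi)/\xi$ on $K$. Along a trajectory starting in $\mS$ we have $J_t=\log X(t)$, and we set
\[W(t)=J_t-\lb^*t+\Psi(\xi(t))\,,\qquad t\geq1\,.\]
The substitution rule holds for a bounded Borel integrand and the Lipschitz function $\xi(t)$. Since $\dot\xi/\xi=g-\dot X/X$ and $\dot X/X\leq f$, it gives, for $1\leq t_1\leq t_2$,
\begin{equation}\label{eq:W}
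W(t_2)-W(t_1)=\int_{t_1}^{t_2}\Big[(1-q(\xi))\frac{\dot X}X+q(\xi)\,g-\lb^*\Big]dt\leq-\int_{t_1}^{t_2}\big(\lb^*-\Gamma(\xi(t))\big)\,dt\leq0\,.
\end{equation}
Therefore $J_t-\lb^*t$ is bounded above, uniformly in the control and the initial state. So $\lb_{HJ}\leq\lb^*$. As $\lb^*\leq\sup\lb_F\leq\lb_{HJ}$, part (i) is proved.

\paragraph{Step 4- Optimal trajectories and uniqueness.}
Suppose that $J_t-\lb^*t$ is bounded below. By \eqref{eq:W}, $W(t)$ converges and $\lb^*-\Gamma(\xi(t))$ is integrable on $[1,+\infty)$. The latter function is nonnegative and uniformly continuous, so it tends to $0$. Hence $\xi(t)\to\xi^*$.

It follows that $\log X-\lb^*t$ and $\log Y-\lb^*t$ both converge. By \eqref{eq:XY} their derivatives are Lipschitz in time, so these derivatives tend to $0$. Every cluster point of $(\xi(t),\sigma(t))$ thus satisfies $f\geq\lb^*$ and $g=\lb^*$. By Lemma~\ref{lem:key} it equals $(\xi^*,\sigma^*)$, which means that $y(t)\to e^*$. Integrating
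\[\al=\tau\sigma-\frac{\dot X}X-\frac d{dt}\log y_3\]
then gives $\int_t^{t+s}\al\to s(\tau\sigma^*-\lb^*)=s\al^*$ for every $s>0$. Since $\al$ is bounded, this is the stated weak-$*$ convergence.

Let $w$ be an eigenvector, which exists by Theorem~\ref{th:main}, and let $y\in\mS$. Concatenating maximizers of \eqref{eq:eigen} on unit time intervals gives a control such that
\[J_k-\lb^*k=w(y)-w(y(k))\qquad\text{for all integers $k\geq0$.}\]
For this control $J_t-\lb^*t$ is bounded, which completes the proof of (ii). If $w'$ is another eigenvector, then $J_k-\lb^*k\leq w'(y)-w'(y(k))$. Letting $k\to+\infty$ gives $w(y)-w(e^*)\leq w'(y)-w'(e^*)$. By symmetry, $w-w'$ is constant.

Finally let $\mu$ be a Mather measure. For each integer $k$, the function $w(y)-w(y(k))-J_k+\lb^*k$ is nonnegative on $\Omega$ and has zero integral, so it vanishes $\mu$-almost everywhere. By (ii), $y(t)\to e^*$ almost everywhere. By invariance, the projection of $\mu$ on $\mS$ is the Dirac mass at $e^*$. Theorem~\ref{th:main}(iii) now gives $\overline u_{\rm d}(e^*)=0$.\qed

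\section{Discussion and perspectives}\label{sec:disc}

\begin{description}
\item[Irreducibility.] It cannot simply be dropped from Theorem~\ref{th:main}. For the single matrix $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ one has $\lb_{HJ}=0$, while $u(T,y)$ grows like $\log T$ if $y_2>0$. However, the proof of part (i) uses irreducibility only through the upper bound of Lemma~\ref{lem:bounds}. For an arbitrary compact convex set of Metzler matrices, the sets $\mR_t$ therefore converge to a compact set if and only if they remain bounded.

\item[Positivity.] For the matrix $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, which is not Metzler, the sets $\mR_t$ are bounded and do not converge.

\item[Rates.] Estimate \eqref{eq:slow} bounds the speed of $\mR_t$, but Step 3 of Section~\ref{sec:HJB} is a compactness argument. We obtain no rate for the remainders in \eqref{eq:expansions}.

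\item[The threshold in the example.] Consider the set of ratios $\beta$ such that $\lb_{HJ}=\lb_P(\al^*)$ for all $\tau>2$ and all bounds $0\leq a<\al^*<A$. By Theorem~\ref{th:const} it contains $(0,1/2]$. By Proposition~\ref{prop:periodic}, applied with $\tau$ close to $2$, it is contained in $(0,(\sqrt5-1)/2]$. We have not determined this set. For given $\tau$ and $\beta$, the condition $D\leq0$ in \eqref{eq:D} is necessary for the constant control to be optimal, and we do not claim that it is sufficient.
\end{description}

\end{document}
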